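# Exact Learning of Lattice Dynamic Models from Bounded Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic Bayesian network with $n$ hidden variables has exponentially many states. Practical learning algorithms therefore work with small clusters of variables and short windows of time, and their analyses rely on mixing to bound the resulting error. We show that, for networks on a lattice, bounded clusters and windows need not cause any asymptotic error. We consider a known structure in which each state variable depends on all adjacent variables, including itself, in the previous slice. No state variable is observed, and all transition and sensor tables are unknown. Sensors may have arbitrarily small fixed density, provided that they occur at bounded intervals along every axis and diagonal. We also require that no prime factor of the number of values of a state variable exceed the number of sensor symbols. Under these assumptions, a one-pass algorithm with $O(n)$ work per slice recovers almost every such network from a single trajectory. If the tables are randomly perturbed, it learns all of them to accuracy $\varepsilon$ from $\mathrm{poly}(n)/\varepsilon^2$ slices. Nothing is assumed about the mixing rate, the strength of the interactions, or the initial state. The constants are very large, but do not depend on $n$.

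## 1 Introduction

A *dynamic Bayesian network (DBN)* can describe a process with exponentially many states by a linear number of parameters. One would like to learn it at a cost governed by the number of parameters. When the state is hidden, the obstacle is inference. Correlations spread through the network, and exact forward and backward messages have one entry per joint state.

Boyen and Koller [5] attack this obstacle with two approximations inside EM. They factor the messages over small clusters, as in [4], and they consult only a short window of future evidence. In their experiments, neither approximation noticeably harms the learned model. Their analysis explains only part of this finding. It bounds the error of one E-step in terms of a contraction rate that is exponentially small in $n$ even for independent variables, and it makes no claim about the model to which EM converges. Later analyses of localized inference remove the dependence on $n$ under weak-interaction or strong-mixing hypotheses [7, 13, 15, 17]. Their bounds retain a bias term that vanishes only as the clusters grow. Spectral methods do recover the true parameters of a hidden Markov model (HMM) [8, 12], but applied to a DBN they operate on the joint state space.

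This leaves the basic question open. Can a learner that sees only bounded clusters over bounded windows recover a large, strongly coupled, hidden process?

We show that it can, for generic DBNs on a lattice of any fixed dimension, under the conditions on sensors and alphabets given in Section 2. Our algorithm keeps one histogram of local sensor readings per site. It fits each histogram by local tables together with an unrestricted distribution for the initial state of the window. The size of the window is independent of $n$, of the desired accuracy, and of the mixing time. The error decreases as $T^{-1/2}$ in the length $T$ of the sequence, even for variables that lie far from every sensor. For randomly perturbed tables, this yields a polynomial-time learning algorithm (Theorem 9). To our knowledge, no such algorithm was known even for a chain of coupled HMMs with sparse sensors.

The analysis replaces contraction by two other facts. First, the readings in a large enough region generically give an exactly unbiased estimate of any function of the hidden state in that region. We prove this by routing the state to the sensors before outside influences can reach them. Second, two such regions that touch along a face give conditionally independent estimates. This forces *every* model that fits the local histogram to have the right tables at the center.

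## 2 Preliminaries

The *sites* of our network are the $n=L^d$ points of the torus $(\mathbb Z/L\mathbb Z)^d$. We write $|\cdot|$ for the maximum norm and $B(c,\rho)$ for the cube with center $c$ and radius $\rho$, abbreviated $B(\rho)$ when $c=0$. Sites at distance 1 are *adjacent*. The cubes we use are small compared with $L$, and we regard them as subsets of $\mathbb Z^d$.

Each site $v$ has a hidden state variable $X_v^{(t)}\in[q]$. Its parents are the variables of $B(v,1)$ at time $t-1$, and its table is $p_v(a\mid x)$. Each site $s$ in a known set $S$ of *sensors* also has an observed *reading* $Y_s^{(t)}\in[m]$, with parent $X_s^{(t)}$ and table $o_s(y\mid a)$. Tables may differ between sites, but are constant in time. We denote their collection by $\Theta$ and call the model a *lattice DBN*.

Throughout, $q,m\ge2$ and **no prime factor of $q$ exceeds $m$**. This covers all $q\le m$, and also sites that hold any number of bits but have one-bit sensors.

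**Definition 1** A set $S$ satisfies the *ray condition* with constant $r$ if it meets every segment $x,x+e,\dots,x+(r-1)e$ with $e\in\{-1,0,1\}^d\setminus\{0\}$.

For $d=1$, this says that the gaps between sensors are bounded. For general $d$, let $\alpha=(1,3,\dots,3^{d-1})$, so that $1\le|\langle\alpha,e\rangle|<3^d$ for each direction $e$. If $r\ge 3^d$ is a prime dividing $L$, then $\{x:\langle\alpha,x\rangle\equiv0 \bmod r\}$ satisfies the condition and has density $1/r$. We will need to share sensors among several tasks.

**Lemma 1** *Within a cube, a set satisfying the ray condition with constant $r$ can be split into $k$ sets satisfying it with constant $(k+1)3^dr$.*

*Proof.* Let $M=3^dr$, and give $x$ the color $\lfloor\langle\alpha,x\rangle/M\rfloor \bmod k$. Along a segment of $(k+1)M$ points, $\langle\alpha,x\rangle$ crosses a complete interval of $M$ integers of each color. Each such interval contains at least $r$ consecutive points of the segment, and hence a sensor. ∎

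The *cone* over $B=B(c,\rho)$ is the set of readings
$$\Delta(B)=\{Y_s^{(t)}: s\in S,\ t\ge0,\ |s-c|\le\rho-t\}.$$
The time $t$ ancestors of these readings lie in $B(c,\rho-t)$. Their distribution given $X^{(0)}$ therefore depends only on $X^{(0)}_B$, and it is polynomial in the tables of $B$.

Hidden values can be learned only up to renaming. Let $\lambda_v(a)$ be the unweighted average of $p_v(a\mid x)$ over all parent configurations $x$. To *sort* site $v$ is to rename its values, in every table where they occur, so that $\lambda_v$ is nondecreasing. We measure errors against the sorted version of $\Theta$.

Following [3], we call a random $\Theta$ *$\beta$-smoothed* if the rows of its tables are independent, each with density at most $\beta$ relative to the uniform distribution on its simplex. For example, take any lattice DBN and mix each row, with weight $\gamma$, with an independent uniformly random row. Then $\beta\le\gamma^{-\max(q,m)}$. Such perturbations need not destroy long memory: small perturbations of Toom's rule never forget their initial state on the infinite lattice [20].

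A *constant* depends only on $d,q,m,r$. The letters $C$ and $c$, when used in bounds, denote constants that may change from line to line. For functions, $\|\cdot\|$ is the supremum norm, and for operators it is the induced norm.

## 3 Reading the hidden state

Our first goal is to show that the readings in a cone carry complete linear information about the hidden state, both at its base and at a later slice. This is a rank condition on a polynomial matrix, so it is enough to verify it for one choice of tables.

Counting readings does not suffice. A value on the surface of the base must move inward at every step, or it leaves the cone. All other sites hold values that must also be preserved, and the tables cannot change with time. We will divide the base into bounded pieces, using shift registers near the surface and the following construction inside.

Consider a connected set $U$ of $b$-valued variables, $2\le b\le m$, whose tables depend only on variables in $U$. Suppose one site $s\in U$ reports its value exactly. Let $\mathcal T$ be the transition matrix on $[b]^U$, and let $M_y(x,x')=\mathbf 1[x_s=y]\,\mathcal T(x,x')$. The $(x,z)$ entry of the *word* $M_{y_0}\cdots M_{y_{h-1}}$ is the probability of reading $y_0,\dots,y_{h-1}$ and reaching $z$ at time $h$, starting from $x$.

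**Lemma 2** *The tables of $U$ can be chosen so that, for every sufficiently large $h$, the words of length $h$ span all matrices on $[b]^U$.*

*Proof.* Call a model *full* if its transition tables are positive and the span $\mathcal A$ of all words, including the empty word, is the whole matrix algebra. Fullness is an open condition. If the tables are positive and $\pi$ is the stationary row vector, then $\mathcal A$ contains $\mathcal T=\sum_yM_y$, and hence $\mathbf 1\pi=\lim_g\mathcal T^g$. Such a model is therefore full exactly when $\mathcal A\mathbf 1$ contains all column vectors and $\pi\mathcal A$ contains all row vectors.

We construct a full model by induction on $|U|$. For $U=\{s\}$, take $\mathcal T$ positive and invertible. The vectors $M_y\mathbf 1$ are the standard basis, and the vectors $\pi M_y$ are positive multiples of the rows of $\mathcal T$.

Otherwise, write $U=U'\cup\{u\}$, where $U'$ is connected and contains $s$, and $u\notin U'$ is adjacent to some $u'\in U'$. Take a full model on $U'$. For each $a\in[b]$, modify it by letting $u'$ keep its value with a small probability $\epsilon_a$, and otherwise follow its table. Choose the $\epsilon_a$ distinct. These $b$ models are full, and their transition matrices have distinct traces, since the trace increases strictly with $\epsilon_a$.

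Each model maps the free algebra on the symbols $y$ onto the matrix algebra. The kernels are maximal ideals. They are distinct, since equal kernels would relate two models by an automorphism of the matrix algebra, and automorphisms preserve traces. By the Chinese remainder theorem, the matrices $\bigoplus_aM_y^{(a)}$ generate all block-diagonal matrices.

Now let $u'$ use its $a$-th table when $X_u=a$. Let $u$ be resampled uniformly with probability $\epsilon$, and otherwise keep its value. For $\epsilon>0$, the tables are positive and the stationary vector $\pi_\epsilon$ gives each block mass $1/b$. Let $\pi_0$ be a limit point as $\epsilon\to0$. At $\epsilon=0$ we have the block-diagonal matrices above, and both $\mathbf 1$ and $\pi_0$ are nonzero in every block. Hence finitely many words $W$ give spanning families $\{W\mathbf 1\}$ and $\{\pi_0W\}$. By continuity, $\{W\mathbf 1\}$ and $\{\pi_\epsilon W\}$ also span for some $\epsilon>0$. This completes the induction.

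Finally, $\mathcal T\mathbf 1=\mathbf 1$ and $\pi\mathcal T=\pi$ allow us to pad words. So in a full model both spanning families can be taken from words of a single length $j$. For two such words, $W\mathcal T^gW'$ is a sum of words of length $2j+g$, and it tends to $W\mathbf 1\pi W'$ as $g\to\infty$. These limits span all matrices, so the matrices $W\mathcal T^gW'$ do too for every large $g$. ∎

Moving values inward requires squeezing each shell of the cube into a smaller one. The sensors supply the room, since a value can be discarded once it has been read. Let $w=3^dr$. In the cube $[-\rho,\rho]^j$, call $\rho-|x_i|$ the *gap* of coordinate $i$.

**Lemma 3** *Let $j\le d$ and $\rho\ge w$. Suppose $A\subseteq[-\rho,\rho]^j\cap\mathbb Z^j$ has no $r$ consecutive points on any axis-parallel line. Then $A$ has an injection into $[-\rho+1,\rho-1]^j$ under which each coordinate either stays fixed or moves one step toward 0. Only coordinates with gap less than $w$ move.*

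*Proof.* We treat the axes in order. Before treating axis $i$, assume that the current set has no $g=3^{i-1}r$ consecutive points along any axis $l\ge i$. Call a line parallel to axis $i$ even or odd according to the parity of $\sum_{l\ne i}\lfloor x_l/g\rfloor$. At each end of the line, choose a vacant position, with gap in $[0,g)$ if the line is even and in $[g,2g)$ if it is odd. Move every point between that end and the vacancy one step inward. This is injective and clears both ends. The two ends do not interfere, because $2g<w\le\rho$.

Now consider $3g$ consecutive positions along a later axis. They share the same gap $k$ in coordinate $i$. They include $g$ consecutive positions on even lines, and $g$ consecutive positions on odd lines. If $k\ge g$, the even positions are unchanged, so one is vacant. If $0<k<g$, the odd positions have inherited the old occupancy at gap $k-1$, so one is vacant. If $k=0$, all are vacant. The assumption thus holds for the next axis. ∎

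An *inward path* is a sequence $x_0,\dots,x_j$ of successively adjacent sites, with $|x_{i+1}|=|x_i|-1$, that ends at a sensor.

**Lemma 4** *There is a constant $\ell$ with the following property. If $R\ge\ell$ and the ray condition holds in $B(R)$, then $B(R)$ can be partitioned into connected pieces of at most $\ell$ sites, each containing exactly one sensor, such that every piece disjoint from $B(\ell)$ is an inward path.*

*Proof.* For $w<\rho\le R$, divide the shell $\{|x|=\rho\}$ into faces, according to which coordinates equal $\rho$ and which equal $-\rho$. The remaining *free* coordinates range over $[-\rho+1,\rho-1]$. On the non-sensor sites of a face, define a map $\tau$ by moving each extreme coordinate one step toward 0 and applying Lemma 3, with radius $\rho-1$, to the free coordinates. The image lies in the corresponding face of the next shell. Thus $\tau$ is an injection on $B(R)\setminus(B(w)\cup S)$, and it sends each site to an adjacent site whose norm is smaller by one. It divides $B(R)$ into disjoint maximal chains $x,\tau(x),\tau^2(x),\dots$, some of which may be single sites.

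We claim that the chains are short. Along a chain, the extreme coordinates move at every step. The gap of a free coordinate is unchanged when that coordinate moves, and decreases by one when it rests. It can move only when its gap is below $w$, so it rests fewer than $w$ times after its first move. Its increment therefore changes fewer than $2w$ times. Hence a chain consists of at most $2dw$ straight runs. Every step starts at a non-sensor site, so the ray condition limits each run to fewer than $r$ steps. A chain thus has at most $\ell_0=2dwr$ sites.

Call a chain *complete* if it ends at a sensor. Each sensor ends a complete chain, and each complete chain is an inward path. Any other chain ends in $B(w)$, and so lies in $B(w+\ell_0)$. From each site of an incomplete chain, walk in the first coordinate direction until a complete chain is met, and attach the site to that chain. The walk takes fewer than $r$ steps, and its intermediate sites are attached to the same chain. The resulting pieces are connected and have at most $\ell_0r$ sites. Taking $\ell=3\ell_0r$ keeps all the walks inside $B(\ell)$ and proves the lemma. ∎

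**Theorem 5** *There are constants $R_1\ge h\ge2$ with the following property. Let $a\ge0$ and $R\ge a+R_1$, and let the ray condition hold in $B(R)$. Let $\Pi$ consist of the readings in $\Delta(B(R))$ before time $h$. Then the matrix*
$$K(y;\,x,z)=P\big[\Pi=y,\ X^{(h)}_{B(a)}=z\ \big|\ X^{(0)}_{B(R)}=x\big],$$
*with rows $y$ and columns $(x,z)$, has full column rank for some $\Theta$. Hence $\det(K^\top K)$ is a nonzero polynomial in the tables.*

*Proof.* Write $q=b_1\cdots b_k$ with $2\le b_i\le m$, and view a state as $k$ digits. By Lemma 1, we can assign each digit its own class of sensors satisfying the ray condition. Apply Lemma 4 to each class, with a common constant $\ell$. Pieces have finitely many possible shapes, so a single $h\ge\max(\ell,2)$ serves for all of them in Lemma 2. Put $R_1=2\ell+h$. Different digits and different pieces will evolve independently.

Call a piece *inner* if it meets $B(a+\ell)$, and give it the tables of Lemma 2. It lies in $B(a+2\ell)\subseteq B(R-h)$, so the first $h$ readings of its sensor belong to $\Pi$. By Lemma 2, a suitable linear combination of their outcomes selects any prescribed pair of states of the piece at times $0$ and $h$.

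Every other piece is an inward path $x_0,\dots,x_j$ disjoint from $B(a)$. Let $x_0$ keep its digit, let $x_{i+1}$ copy the digit of $x_i$, and let $x_j$ report its digit. The readings at times $0,\dots,j$ list the initial digits of the path. They belong to $\Pi$, because $|x_j|\le R-j$ and $j<h$.

Given $(x^*,z^*)$, extend $z^*$ arbitrarily to the inner pieces. Multiply the selecting functions of the inner pieces by the indicators that the paths started in $x^*$. By independence, the resulting function $\psi$ satisfies $\sum_y\psi(y)K(y;x,z)=\mathbf 1[x=x^*,z=z^*]$. So $K$ has a left inverse. ∎

## 4 Identification from a window

Fix $h$ and $R_1$ from Theorem 5 for the ray constant $3^{d+1}r$. Put $R_2=2R_1+3$ and $R_3=R_2+R_1$, and assume $L>2R_3+2$. The *window* of site $v$ is the cone $\Delta(B(v,R_3))$. We write $P_{\Theta,\mu}$ for its distribution when its base has distribution $\mu$.

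Let $Q=B(v,R_2)$. The cone over $Q$, delayed by $h$ steps, lies inside the window. By Lemma 1, we split the sensors of the window into two classes $S^+$ and $S^-$, to each of which Theorem 5 applies. A *small cube* is a cube of radius $R_1$ that meets $B(v,2)$. A small cube remains inside $Q$ if its radius is increased by one.

We say that a function $\phi$ of the readings *decodes* $f$ if $E[\phi\mid X^{(0)}]=f(X^{(0)})$. Such functions may take negative values.

**Definition 2** For $\kappa\ge1$, site $v$ is *$\kappa$-regular* under $\Theta$ if the following hold.

1. For each $z\in[q]^Q$, some function $\psi_z$ of the window's readings before time $h$ has $\|\psi_z\|\le\kappa$ and satisfies $E[\psi_z\,f(X_Q^{(h)})\mid X^{(0)}]=f(z)$ for all $f$.
2. There is a linear map $\Phi$ with $\|\Phi\|\le\kappa$ that takes each function $f$ of $x_Q$ to a function of $\Delta(Q)$ that decodes $f$.
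3. For each small cube $B$ and each sign, every function $f$ of $x_B$ has a decoder of norm at most $\kappa\|f\|$ that uses only readings of that sign in $\Delta(B)$.
4. For each $u\in B(v,1)$, the numbers $\lambda_u(a)$ are at least $1/\kappa$ apart.

Condition 1 says that weighting the past by $\psi_z$ has the effect of setting the hidden state to $z$, whatever the initial state. It is the reason that we need no mixing assumption. The functions in this definition are used only in the analysis.

**Lemma 6** *Under the ray condition, for Lebesgue-almost every $\Theta$ each site is $\kappa$-regular for some finite $\kappa$. If $\Theta$ is $\beta$-smoothed and $0<\delta<1$, a given site is $(2\beta/\delta)^c$-regular with probability at least $1-\delta$.*

*Proof.* For a matrix $K$ as in Theorem 5, Cramer's rule bounds the rows $\psi_{x,z}$ of $(K^\top K)^{-1}K^\top$ by $C/\det(K^\top K)$. For condition 1, take $(a,R)=(R_2,R_3)$ and $\psi_z=\sum_x\psi_{x,z}$. For conditions 2 and 3, take $a=0$ with the relevant cube and sensors. Then $\sum_xf(x)\psi_{x,z_0}$ decodes $f$, for any fixed $z_0$.

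Let $D_v$ be the product of these determinants and of the differences $\lambda_u(a)-\lambda_u(a')$, $a<a'$, in condition 4. Each factor is a nonzero polynomial bounded by a constant. Hence $D_v$ is a nonzero polynomial, and $v$ is $(C/|D_v(\Theta)|)$-regular wherever $D_v(\Theta)\ne0$. This proves the first claim.

The Brudnyi–Ganzburg inequality [6] states that, for a nonzero polynomial $D$ of degree at most $g$ on a convex body in $\mathbb R^N$, the set $\{|D|\le\epsilon\sup|D|\}$ has relative volume at most $4N\epsilon^{1/g}$. The polynomial $D_v$ involves a constant number of rows. It is determined by the sensor pattern in the window, and so belongs to a fixed finite list. Thus $P[|D_v|\le\epsilon]\le C\beta^C\epsilon^{1/C}$, which gives the second claim. ∎

We can now show that the window determines the tables at its center. The competing model in the next theorem is arbitrary, and need not be regular.

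**Theorem 7** *Let $v$ be $\kappa$-regular under $\Theta$. For any $\Theta'$, $\mu$ and $\mu'$, let $\eta=\|P_{\Theta,\mu}-P_{\Theta',\mu'}\|_1$. After the sites of $B(v,1)$ are sorted in both models, corresponding entries of $p_v$ and $p'_v$ differ by at most $C\kappa^6\eta$. If $v$ is a sensor, the same holds for $o_v$ and $o'_v$.*

*Proof.* Put $\xi=4\kappa^5\eta$. We may assume that $\kappa\xi$ is below a small constant of our choice, as the claim is otherwise trivial.

*Step 1: the models differ by a linear change of basis.* For a function $\phi$ of $\Delta(Q)$, let $F\phi(x)=E[\phi\mid X_Q^{(0)}=x]$, and define $F'$ likewise under $\Theta'$. Both operators have norm at most 1. Let $\phi^{+t}$ denote $\phi$ applied to the readings $t$ steps later. Define an operator $H$ on functions of $x_Q$ by $Hf(z)=E'[\psi_zf(X_Q^{(h)})]$, where $E'$ refers to $(\Theta',\mu')$. Then $\|H\|\le\kappa$. By the Markov property,
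$$E[\psi_z\phi^{+h}]=F\phi(z),\qquad E'[\psi_z\phi^{+h}]=HF'\phi(z).$$
Since $\psi_z\phi^{+h}$ is a function of the window,
$$\|F\phi-HF'\phi\|\le\kappa\eta\|\phi\|. \tag{1}$$

Let $G=F'\Phi$, so that $\|G\|\le\kappa$. As $F\Phi=I$, (1) gives $\|I-HG\|\le\kappa^2\eta\le1/2$. The square matrices $H$ and $G$ are therefore invertible, with inverses $G(HG)^{-1}$ and $(HG)^{-1}H$ of norm at most $2\kappa$. The function $\phi-\Phi F\phi$ lies in the kernel of $F$ and has norm at most $2\kappa\|\phi\|$. Applying (1) to it and multiplying by $H^{-1}$, we get
$$\|F'\phi-GF\phi\|\le4\kappa^3\eta\|\phi\|=\xi\|\phi\|/\kappa^2. \tag{2}$$

*Step 2: the change of basis preserves products.* Let $A^+,A^-\subseteq B(v,2)$ be boxes contained in opposite closed half-spaces $\{u_i\ge k\}$ and $\{u_i\le k\}$. Enclose them in small cubes $B^+,B^-$ in the same half-spaces. Let $f^\pm$ be functions of $x_{A^\pm}$ of norm at most 1. Condition 3 gives decoders $\phi^\pm$ that use the sensors $S^\pm$ in $\Delta(B^\pm)$.

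The two decoders share no reading, and their ancestors at times $t\ge1$ lie strictly on opposite sides of the hyperplane. They are therefore independent given $X^{(0)}$ *in both models*. So
$$F(\phi^+\phi^-)=f^+f^-,\qquad F'(\phi^+\phi^-)=F'\phi^+\cdot F'\phi^-.$$
Apply (2) to $\phi^+$, to $\phi^-$, and to their product. Since $F'\phi^\pm$ and $Gf^\pm$ have norm at most $\kappa$, we obtain
$$\|G(f^+f^-)-Gf^+\cdot Gf^-\|\le3\xi. \tag{3}$$

*Step 3: it renames the values of each site.* Fix $u\in B(v,2)$ and let $e_a=\mathbf 1[x_u=a]$. We may take $A^+=A^-=\{u\}$ in (3). This gives $\|Ge_a-(Ge_a)^2\|\le3\xi$, so $Ge_a$ is within $6\xi$ of a function $E_a$ with values in $\{0,1\}$. For $a\ne a'$, (3) gives $\|Ge_a\cdot Ge_{a'}\|\le3\xi$, so the $E_a$ have disjoint supports. No $E_a$ vanishes identically, because $\|Ge_a\|\ge1/(2\kappa)>6\xi$.

Let $B$ be any small cube containing $u$, and let $\phi$ decode $e_a$ in $\Delta(B)$ as in condition 3. By (2), $E_a$ is within $7\xi<1/2$ of $F'\phi$, which depends only on $x_B$. Hence $E_a$ depends only on $x_B$. There are two small cubes whose intersection is $\{u\}$, so $E_a$ depends only on $x_u$. The $E_a$ thus indicate $q$ disjoint nonempty subsets of $[q]$, which must be singletons.

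Rename the values of these sites accordingly in $(\Theta',\mu')$. This preserves the distribution of the window, as well as (2) and (3). Now $\|Ge-e\|\le6\xi$ for every single-site indicator $e$ in $B(v,2)$.

*Step 4: the tables agree.* A box with more than one site splits into two smaller boxes as in Step 2. By induction and (3), $\|Gf-f\|\le C\xi$ whenever $f$ indicates a configuration on a box in $B(v,2)$. By linearity, the same holds for every function $f$ of $x_{B(v,2)}$ with $\|f\|\le1$. Together with (2), this shows that
$$\|F'\phi-F\phi\|\le C\xi\quad\text{if $\|\phi\|\le\kappa$ and $F\phi$ is such a function.} \tag{4}$$

If $v$ is a sensor, taking $\phi=\mathbf 1[Y_v^{(0)}=y]$ gives $\|o'_v-o_v\|\le C\xi$. Next let $u\in B(v,1)$, and let $\phi$ decode $\mathbf 1[x_u=a]$ in a small cube. By (4), $F'\phi$ is within $C\xi$ of that indicator. The delayed function $\phi^{+1}$ is still a function of $\Delta(Q)$, and conditioning on $X^{(1)}$ gives
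$$F\phi^{+1}=p_u(a\mid\cdot),\qquad\|F'\phi^{+1}-p'_u(a\mid\cdot)\|\le C\xi.$$
Applying (4) to $\phi^{+1}$ yields $\|p'_u-p_u\|\le C\xi$.

In particular, $|\lambda'_u(a)-\lambda_u(a)|\le C\xi<1/(2\kappa)$. By condition 4, sorting applies the same permutation in both models at each $u\in B(v,1)$. ∎

The lattice geometry matters here. On a graph that grows like a tree, an unrestricted base distribution can conceal any small error in the tables, even if every site has a sensor.

**Proposition 8** *Replace the lattice by a 3-regular graph of girth greater than $2R+1$, with parents and cones defined by graph distance. Let $q=4$ and $m=2$, and let every site be a sensor. For almost every $\Theta$ and every $\mu$ of full support, each $\Theta'$ close enough to $\Theta$ has a base distribution $\mu'$ giving exactly the same distribution on a given cone of radius $R$.*

*Proof.* Root the ball at its center, and mark a left and a right child of each interior vertex. Let a state consist of two bits. The first copies the second bit of the left child, and the second copies the second bit of the right child. Each sensor reports its first bit. For $t\ge1$, the reading $Y_u^{(t)}$ is then the initial second bit of the vertex reached from $u$ by one left step and $t-1$ right steps. Distinct readings in the cone report distinct initial bits, so the linear map from signed base measures to signed measures on readings is onto.

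This map is therefore onto for almost every $\Theta$, and near such a $\Theta$ it has a bounded right inverse. A small change in the tables can thus be cancelled by a small change in $\mu$. The corrected $\mu'$ is positive, and it has mass 1 because the map preserves mass. ∎

## 5 Online learning

Theorem 7 suggests a simple algorithm. Cut the observed sequence into consecutive segments of $R_3+1$ slices, and do the following at each site $v$.

1. Count the outcomes of the window of $v$ over the segments, obtaining an empirical distribution $\hat P_v$.
2. When an estimate is required, after $T$ slices, find local tables $\Theta'$ and a base distribution $\mu'$ that minimize $\|\hat P_v-P_{\Theta',\mu'}\|_1$ to within $1/T$.
3. Sort the sites of $B(v,1)$ in $\Theta'$, and output the tables of $v$ alone.

The distribution $\mu'$ takes the place of the forward message. It is discarded after the fit, and nothing is passed between windows. Let $\mathrm{err}_v$ be the largest error in an entry of the tables output for $v$.

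**Theorem 9** *Fix $d,q,m,r$, where no prime factor of $q$ exceeds $m$. Consider a lattice DBN with side $L>2R_3+2$ whose sensors satisfy the ray condition with constant $r$. Let it generate one sequence of $T$ slices from an arbitrary initial distribution. The algorithm makes one pass, keeps $O(n)$ counters, and uses $O(nT)$ operations. For $0<\delta<1$, the following hold.*

*(a) If $v$ is $\kappa$-regular, then with probability at least $1-\delta$,*
$$\mathrm{err}_v\le C\kappa^6\sqrt{\ln(2/\delta)/T}.$$

*(b) For Lebesgue-almost every $\Theta$, all the output tables converge almost surely to the sorted true tables.*

*(c) If $\Theta$ is $\beta$-smoothed, then for each $v$, with probability at least $1-\delta$ over $\Theta$ and the data,*
$$\mathrm{err}_v\le(2\beta/\delta)^c/\sqrt T.$$
*In particular, if $T\ge(2\beta n/\delta)^{2c}/\varepsilon^2$, then with probability at least $1-\delta$ every entry of every table is learned to within $\varepsilon$.*

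*Proof.* A window has a constant number of outcomes, which gives the cost of counting. The fit is a semialgebraic optimization problem of constant dimension and degree, with coefficients of $O(\log T)$ bits. Feasibility of such a system is decidable in time polynomial in the bit length [16]. The objective is Lipschitz, so bisection on its value and then on each coordinate finds the required approximate minimizer in $\mathrm{polylog}(T)$ time per site.

For (a), we may assume $T>R_3$, as the bound is otherwise trivial. Let $J=\lfloor T/(R_3+1)\rfloor$, and let $x_j$ be the hidden state of $B(v,R_3)$ at the start of segment $j$. Condition on all states up to that time and on all earlier readings. The $j$-th window then has distribution $P_{\Theta,\mu_j}$, where $\mu_j$ is the point mass at $x_j$.

Let $\hat\mu=J^{-1}\sum_j\mu_j$. Each coordinate of $\hat P_v-P_{\Theta,\hat\mu}$ is an average of $J$ martingale differences bounded by 1. Azuma's inequality and a union bound over the outcomes give, with probability at least $1-\delta$,
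$$\|\hat P_v-P_{\Theta,\hat\mu}\|_1\le C\sqrt{\ln(2/\delta)/T}.$$
The pair $(\Theta,\hat\mu)$ is feasible for the fit. Hence $\|P_{\Theta',\mu'}-P_{\Theta,\hat\mu}\|_1$ is at most twice this bound plus $1/T$. Theorem 7 holds for every base distribution, and so applies to the random $\hat\mu$. This proves (a).

Part (b) follows from Lemma 6, from (a) with $\delta=T^{-2}$, and from the Borel–Cantelli lemma. For (c), apply Lemma 6 and (a), each with failure probability $\delta/2$, and enlarge $c$. The last claim is a union bound over the sites. ∎

The proof never requires $\hat\mu$ to approach a stationary distribution, so the process may remain in one metastable phase throughout. The length needed to learn a given table does not depend on $n$. If all sites are $\kappa$-regular, then $O(\kappa^{12}\varepsilon^{-2}\ln(2n/\delta))$ slices suffice for the whole network. Accurate tables also give an accurate process. Coupling the two networks one variable at a time, from corresponding initial states, bounds the total variation distance over $t$ slices by $(q+m)nt\varepsilon$.

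## 6 Conclusion and extensions

Boyen and Koller [5] found that learning tolerates severe restrictions on inference. We have shown that, for generic lattice DBNs satisfying our sensor and alphabet conditions, clusters and windows of fixed size suffice to learn the model exactly in the limit. For smoothed tables they suffice in polynomial time.

The closest learning guarantee that we know is that of Zhang, Song, Chen and Chaudhuri [21], for hidden chains coupled along a tree. It assumes a full-rank sensor at every node, and its cost is exponential in the depth of the tree. Generic identifiability of unstructured HMMs from short windows is established in [1, 9, 19]. From that literature we take the use of three conditionally independent views, and the method of proving generic rank by one example. Fitting short segments of a single sequence goes back at least to Rydén [18].

Theorem 5 is analogous to injectivity for tensor networks, whose genericity is suggested by a dimension count in [14]. Injective networks that generate the same global state are known to agree up to changes of basis [11]. Theorem 7 instead uses one local marginal with an unknown boundary, and reduces the change of basis to a renaming of values. Our partition into paths and attached pieces is in the spirit of structural controllability [10], and the ray condition resembles the geometric control condition for waves [2].

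The result has clear limits. The constants from our construction are far too large for practical use. We optimize each local fit globally, and prove nothing about the convergence of EM. The structure must be known and the model correctly specified. Genericity refers to the full lattice neighborhood, so a network with missing arcs is guaranteed to be covered only after perturbation. We do not know whether the alphabet condition is needed, or whether the ray condition can be weakened to bounded distance from a sensor when $d\ge2$. Proposition 8 shows that an extension to rapidly growing graphs must in general constrain the distribution on the boundary of a window.
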